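\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bt}{\boldsymbol{\tau}}

\begin{document}

\title{The Price of a Short Route for Continual Learning in IoT Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile agent that learns one task in each region of an IoT network forgets least when it visits atypical regions first and typical ones last. However, this order can be far more expensive to drive than the shortest route. In the overparameterized model of Hao and Duan, we ask how much forgetting is unavoidable if the agent may travel $\beta$ times as far as the shortest route. We prove that the worst-case ratio to the least possible forgetting loss begins as a staircase. It is unbounded for $\beta<\frac32$, exactly $2$ for $\frac32\le\beta<2$, exactly $\frac43$ for $2\le\beta<\frac73$, and drops again at $\frac73$. For large $\beta$ it equals $1+(\kappa+o(1))/\beta^2$ with an explicit constant $\kappa\approx0.42$. The ratio $2$ is attained with no information about the tasks. Given the task dissimilarities, our routes also yield a polynomial-time $\frac{36}{19}$-approximation for the sum of forgetting loss and travelling cost, where the previous ratio grows exponentially in the number of regions.
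\end{abstract}

\section{Introduction}

In continual learning (CL), one model is trained on a sequence of tasks and should remain accurate on all of them (e.g., \cite{parisi}). How much it forgets depends on the order of the tasks. This effect has been measured in experiments (e.g., \cite{bell}) and analyzed for linear models (e.g., \cite{evron}, \cite{lin}). One resulting principle is to learn the least representative tasks first and the most typical ones last \cite{li}.

However, these studies let the learner reorder tasks for free. A vehicle or robot in an IoT network must drive to each task. Hao and Duan \cite{hao} introduce this routing problem and minimize the sum of forgetting loss and travelling cost over $T$ regions. With $m$ features and $n$ samples per region, they obtain ratio $\frac32$ in the underparameterized case, where only the last region affects forgetting. In the overparameterized case the whole order matters, and their ratio is $\frac32+r^{1-T}$ with $r=1-\frac nm$.

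This exponential bound raises a question that comes before any algorithm: \textit{how much extra travel does it take to forget nearly as little as the best task order?} We have not found this question in the literature. We determine the worst-case trade-off exactly for every budget below $\frac73$ times the shortest route, and with the sharp leading constant for large budgets (Theorem~\ref{main}). For example, twice the shortest route always suffices to come within a factor $\frac43$ of the least forgetting, whatever the network, the tasks and the model size. Any smaller budget can force a factor $2$. As a by-product, we replace the exponential approximation ratio by a constant (Corollary~\ref{cor}).

Route length has been balanced against other order-dependent objectives, such as latency \cite{blum}. Our tools are closer to prophet inequalities. We borrow quantile thresholds from \cite{samuel}, the averaging of a forward and a reverse pass from \cite{arsenis}, and the two-level pattern of one hard instance from \cite{hill}. For large budgets we use the point-density method of quantization \cite{gray}; a similar inverse-square loss occurs in auctions with few bid levels \cite{blumrosen}. Unlike a gambler in a prophet inequality, our agent pays for movement and must eventually serve every region that it skips. The thresholds $\frac32$, $2$ and $\frac73$ come from this requirement.

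\section{System Model and Problem Formulation}

We first recall the model of \cite{hao} and then define the trade-off that we study.

\subsection{System Model}

There are $T\ge2$ regions. The travelling costs $c_{i,j}\ge0$ are symmetric and obey the triangle inequality. Region $i$ has a ground-truth parameter $\bw_i^*\in\mathbb{R}^m$. It supplies $n$ linear regression samples with independent standard Gaussian features and independent $\mathcal N(0,\sigma^2)$ noise. We consider the overparameterized case $m\ge n+2$ and write $r=1-\frac nm$.

A route is a permutation $\bt=(\tau_1,\dots,\tau_T)$ of the regions, with cost $C(\bt)=\sum_{t<T}c_{\tau_t,\tau_{t+1}}$. The agent starts from a predictor $\bw_0$ and trains once in each region, moving to the nearest predictor that interpolates the new samples. If $\bw$ is its final predictor, its expected forgetting loss and overall loss are
\[
F(\bt)=\frac1T\sum_{j=1}^T\E\|\bw-\bw_j^*\|^2,\quad
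\pi(\bt)=F(\bt)+\frac{C(\bt)}T .
\]

\subsection{Problem Formulation}

Let $C^*=\min_{\bt}C(\bt)$ and $F^*=\min_{\bt}F(\bt)$. The two minima are usually attained by different routes. For a budget $\beta\ge1$, define the \textit{price of a short route} as
\begin{equation}\label{phi}
\phi(\beta)=\sup\ \min\Big\{\frac{F(\bt)}{F^*}:\ C(\bt)\le\beta C^*\Big\}.
\end{equation}
The supremum runs over all instances with $F^*>0$, that is, over $T,m,n,\sigma,\bw_0$, the tasks and the network. The function $\phi$ is nonincreasing.

\section{The Price of a Short Route and Lower Bounds}

In this section, we reduce the forgetting loss to one score per region. We then state our main result and describe the networks that force it.

\subsection{The Forgetting Loss in Terms of Scores}

Let $\bar\bw=\frac1T\sum_i\bw_i^*$. The \textit{score} of region $i$ is $q_i=\|\bw_i^*-\bar\bw\|^2$, and $\bar q$ is the mean score. Since recent regions matter most, we write a route backwards as a \textit{list} $(v_1,\dots,v_T)=(\tau_T,\dots,\tau_1)$.

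\begin{lemma}\label{score}
There is $F_0\ge0$, independent of the route, such that
\begin{equation}\label{W}
F=\bar q+W+F_0,\qquad W=(1-r)\sum_{k=1}^Tr^{k-1}q_{v_k}.
\end{equation}
Conversely, take any rational $r\in(0,1)$ and any nonnegative scores in which each value occurs an even number of times. These arise from an instance with $F_0=0$.
\end{lemma}

The minimum $W^*$ of $W$ is attained by listing the scores in increasing order, as noted in \cite{hao}. If each region is marked independently with probability $1-r$, then $W$ is the expected score of the first marked entry, counted as zero if there is none. The sorted list finds the smallest marked score, so it plays the role of a prophet.

\subsection{Main Result}

For $\Lambda>0$ and $0\le u\le\Lambda$, define
\begin{gather}
H(u)=1-\frac u\Lambda+e^{-u}-e^{-\Lambda},\label{H}\\
I(\Lambda)=\int_0^\Lambda\!\sqrt{\frac{e^{-u}}{H(u)}}\,du,\qquad
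\kappa=\frac1{12}\sup_{\Lambda>0}I(\Lambda)^2.\nonumber
\end{gather}
The constant $\kappa$ is finite. Rough quadrature gives $\kappa\approx0.42$, with the supremum near $\Lambda=5$; no proof uses this numerical value.

\begin{theorem}\label{main}
The price of a short route satisfies
\[
\phi(\beta)=\begin{cases}
\infty,&1\le\beta<3/2,\\
2,&3/2\le\beta<2,\\
4/3,&2\le\beta<7/3,
\end{cases}
\]
and $\phi(7/3)<4/3$. Moreover,
\[
\lim_{\beta\to\infty}\beta^2\big(\phi(\beta)-1\big)=\kappa .
\]
\end{theorem}

Theorem~\ref{main} is the combination of Propositions~\ref{low}--\ref{upbig} below. All proofs are in the appendix.

\subsection{Lower Bounds}

\begin{proposition}\label{low}
We have $\phi(\beta)=\infty$ for $\beta<\frac32$, $\phi(\beta)\ge2$ for $\beta<2$, and $\phi(\beta)\ge\frac43$ for $\beta<\frac73$. These bounds hold already for regions on a line, with $m=4$ and $n=2$.
\end{proposition}

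The hard networks have a very atypical region at each end of a road and many ordinary regions in the middle. The agent must serve both ends and then come to the middle to overwrite what it learned there, which uses budget $\frac32$. Only the remaining $\beta-\frac32$ is available for reaching the few most typical regions.

\begin{proposition}\label{lowbig}
We have $\liminf_{\beta\to\infty}\beta^2(\phi(\beta)-1)\ge\kappa$.
\end{proposition}

Here many sites along a road hold identical collections of scores. To imitate the sorted order, the agent must work through all sites at nearly the same pace. We space the sites unevenly, so that no pattern of local detours is asymptotically better than sweeping the whole road.

\section{Algorithm Design and Analysis}

We now match these lower bounds and then return to the overall loss. Each design starts from an arbitrary route of cost $\ell$, called the \textit{backbone}. We number the regions $1,\dots,T$ along it and let $0=p_1\le\dots\le p_T=\ell$ be their distances along it from its start. Then $c_{i,j}\le|p_i-p_j|$. To obtain Theorem~\ref{main}, we take a shortest route as the backbone.

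\subsection{Algorithm Design for Budget $3/2$}

Choose $1\le z<T$ with $p_z\le\ell/2\le p_{z+1}$. For $j\le z$, the list
\[
A_j=(j,j-1,\dots,1,\ j+1,\dots,T)
\]
costs at most $p_j+\ell\le\frac32\ell$. The same holds for the lists $A_j'$, $j\le T-z$, defined in the same way from the other end of the backbone.

\begin{proposition}\label{blind}
There is a distribution over these $T$ lists, depending only on $T,z,r$ and computable in $O(T)$ arithmetic operations, under which $\E W=(1-r^T)\bar q$ for all scores. Hence $\E F\le2F^*$ and $\phi(\frac32)\le2$.
\end{proposition}

Thus one random reversal has exactly the expected forgetting of a uniformly shuffled task order. No distribution that ignores the tasks can guarantee a ratio below $2$, at any budget. To see this, take $r=\frac12$ and $F_0=0$, place $2J$ zero scores at random among an even number $T\gg J\gg1$ of regions, and give the others score $1$. Then $\E F\to2$ and $F^*\to1$. Knowledge of the tasks therefore starts to improve the worst case exactly at budget $2$.

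\subsection{Algorithm Design for Budget $2$}

An \textit{out-and-back list} takes some regions while crossing the backbone in one direction and takes the others on the way back. It costs at most $2\ell$. Such orders are called pyramidal in the travelling salesman literature \cite{gilmore}. Algorithm~\ref{alg} finds the best one.

\begin{algorithm}
\caption{Best Out-and-Back Route}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A backbone, the scores, and $r$.
\FOR{each of the two directions of the backbone}
\STATE Number the regions $1,\dots,T$ in this direction;
\STATE Start with the list $(T)$ and $W\leftarrow(1-r)q_T$;
\FOR{$i=T-1,\dots,1$}
\STATE $W_{\rm front}\leftarrow(1-r)q_i+rW$;
\STATE $W_{\rm back}\leftarrow W+(1-r)r^{T-i}q_i$;
\STATE Add $i$ to the front or the back of the list, whichever gives the smaller value, and set $W$ to that value;
\ENDFOR
\ENDFOR
\RETURN The better of the two lists, read backwards.
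\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{two}
On every instance, Algorithm~\ref{alg} uses $O(T)$ arithmetic operations and returns a route with $C\le2\ell$ and $F\le\frac43F^*$. Hence $\phi(2)\le\frac43$.
\end{proposition}

By Proposition~\ref{low}, neither constant can be lowered while keeping the other. The proof also identifies the instances on which $\frac43$ is nearly tight. A further third of the backbone helps on all of them.

\begin{proposition}\label{drop}
We have $\phi(\frac73)<\frac43$.
\end{proposition}

\subsection{Algorithm Design for Large Budgets}

With a large budget, we cut the score ranking into consecutive classes and spend one sweep of the backbone on each class. The cuts are randomly shifted and have density proportional to the integrand of $I(\Lambda)$, where $\Lambda=T\ln(1/r)$.

\begin{proposition}\label{upbig}
We have $\kappa<\infty$ and $\limsup_{\beta\to\infty}\beta^2(\phi(\beta)-1)\le\kappa$.
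\end{proposition}

So the budget needed to guarantee $F\le(1+\varepsilon)F^*$ is $(1+o(1))\sqrt{\kappa/\varepsilon}$ as $\varepsilon\to0$, regardless of the number of regions.

\subsection{Approximation of the Overall Loss}

A shortest backbone is NP-hard to find. Combining our designs with Christofides-type routes \cite{hoogeveen} gives the following.

\begin{corollary}\label{cor}
Each of the following can be computed in $O(T^3)$ arithmetic operations.
\begin{enumerate}
\item With no information on the tasks, a random route with $C\le\frac95C^*$ and $\E F\le2F^*$, and hence $\E\pi\le2\min\pi$.
\item Given the dissimilarities $\|\bw_i^*-\bw_j^*\|^2$, a route with $\pi\le\frac{36}{19}\min\pi$.
\end{enumerate}
\end{corollary}

The guarantee in \cite{hao} concerns a surrogate $\bar\pi\ge\pi$, in which the dissimilarities are replaced by known upper bounds. When those bounds are exact, part 2 improves its ratio from $\frac32+r^{1-T}\ge\frac52$ to $\frac{36}{19}$. When they are not, part 1 still keeps the expected true loss at most $2\min\bar\pi$, without using the bounds. We make no claim about the surrogate value of our routes in that case.

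\section{Conclusion}

We have measured how much forgetting a travel budget forces on a mobile continual learner. The worst-case price is a staircase with thresholds $\frac32$, $2$ and $\frac73$, and it approaches $1$ at the sharp rate $\kappa/\beta^2$. Given a shortest route, both finite steps are attained in linear time. The exact value of $\phi$ at finite budgets $\beta\ge\frac73$ remains open.

\newpage
\onecolumn
\appendix

\subsection{Proof of Lemma~\ref{score}}

Put $d(\bw)=\frac1T\sum_j\|\bw-\bw_j^*\|^2$. The closed form of \cite{lin}, as stated in \cite[Lemma 2]{hao}, is
\[
F(\bt)=(1-r)\sum_{t=1}^Tr^{T-t}d(\bw^*_{\tau_t})+r^Td(\bw_0)+\frac{(1-r^T)m\sigma^2}{m-n-1}.
\]
Substituting $d(\bw)=\bar q+\|\bw-\bar\bw\|^2$ gives \eqref{W}, where $F_0$ is $r^T\|\bw_0-\bar\bw\|^2$ plus the noise term. For the converse, pair up equal scores and give a pair of score $q$ the parameters $\pm(\sqrt q,0,\dots,0)$. Take $\bw_0=0$ and $\sigma=0$, and scale $m,n$ so that $m\ge n+2$. \hfill$\square$

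\subsection{Proof of Proposition~\ref{low}}

By Lemma~\ref{score} we may prescribe the scores and take $r=\frac12$, $F_0=0$. Then $W=\sum_k2^{-k}q_{v_k}$. All regions lie in $[0,1]$ and both endpoints are occupied, so $C^*=1$. Limits are taken as $J\to\infty$.

\textit{Budget $\beta<\frac32$.} Put one region of score $1$ at each endpoint and $2J$ regions of score $0$ at $\frac12$. Then $F^*\to0$. A list that starts at $\frac12$ costs at least $\frac32$, so every feasible list has $W\ge\frac12$.

The other two instances share a frame. Put an \textit{outlier} of score $M=2^{3J+3}$ at each endpoint and $M^2$ \textit{ordinary} regions of score $1$ at $\frac12$. We will add at most $2J+2$ \textit{special} regions of score at most $\frac12$, so that $\bar q\to1$. If an outlier is among the first $3J+3$ entries of a list, then $W\ge1$, which suffices for both bounds below. Otherwise, define the \textit{head} of the list as its initial part up to the last ordinary region that precedes both outliers. The head has more than $J$ entries and ends at $\frac12$. Reaching both outliers from there costs at least $\frac32$, so the head costs at most $\beta-\frac32$.

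\textit{Budget $\beta<2$.} Add $2J$ regions of score $0$ at $1$. Then $F^*\to1$. The head costs less than $\frac12$, so it contains only ordinary regions. Thus $W\ge1-2^{-J}$ and $F\ge2-o(1)$.

\textit{Budget $\beta<\frac73$.} Add instead one region of score $0$ at $0$, one of score $0$ at $\frac23$, and $2J$ of score $\frac12$ at $1$. Then $W^*\to\frac18$ and $F^*\to\frac98$. The head costs less than $\frac56$, whereas each of the walks
\[
0\to\tfrac23\to\tfrac12,\qquad \tfrac23\to0\to\tfrac12,\qquad 0\to1\to\tfrac12,\qquad \tfrac23\to1\to\tfrac12
\]
costs at least $\frac56$. So within the head, a region of score $0$ is followed only by ordinary regions. If such a region is the $k$th entry, then
\[
W\ge\tfrac12(1-2^{1-k})+2^{-k}-2^{-J}=\tfrac12-2^{-J}.
\]
The same bound holds if the head has no such region. Hence $F\ge\frac32-o(1)$, and the ratio is at least $\frac43-o(1)$. \hfill$\square$

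\subsection{Proof of Proposition~\ref{lowbig}}

Fix $\Lambda>0$, an integer $L\ge2$, and a continuous function $\rho>0$ on $[0,\Lambda]$. Let $q(u)=\int_0^u\rho$ and $Q(u)=\int_0^uq$. For $1\le i<L$ put
\[
f_i=(i/L)^3+(1-i/L)^3,\qquad S=\sum_{i<L}f_i .
\]
Place $L$ sites on a line, with distance $f_i/S$ between sites $i$ and $i+1$, so that $C^*=1$. At each site, put two regions of score $q(j\Lambda/J)$ for each $j=1,\dots,J$. Thus $T=2LJ$. Take $F_0=0$ and rational $r$ with $T\ln(1/r)\to\Lambda$ as $J\to\infty$.

\textit{Step 1: passing to a continuous problem.} Give the $k$th entry of a list the slot $[(k-1)\Lambda/T,k\Lambda/T)$. Its weight $(1-r)r^{k-1}$ is $1+o(1)$ times the integral of $e^{-t}$ over the slot, uniformly in $k$. Therefore $W^*\to\int_0^\Lambda e^{-t}q(t)\,dt$, and Fubini's theorem gives $F^*\to\int_0^\Lambda\rho H$.

Let $X(t)$ be the site of the entry whose slot contains $t$, and let $h_i(t)=L\,|\{s\le t:X(s)=i\}|$. Sorting the entries of each site by score leaves $X$ unchanged and does not increase $W$. After sorting, the score at $t$ is at least $q(h_{X(t)}(t))$. Letting $J\to\infty$ with $\beta$ fixed gives
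\begin{equation}\label{cont}
(\phi(\beta)-1)\int_0^\Lambda\rho H\ \ge\ \inf_X\mathcal E(X),\qquad
\mathcal E(X)=\int_0^\Lambda e^{-t}\big[q(h_{X(t)}(t))-q(t)\big]dt .
\end{equation}
The infimum is over step functions that spend measure $\Lambda/L$ at each site and travel at most $\beta$.

\textit{Step 2: the excess is a variance.} Let $e_i(t)=h_i(t)-t$. Then $\sum_ie_i=0$ and $e_i(0)=e_i(\Lambda)=0$. The derivative of $\frac1L\sum_iQ(h_i)$ is $q(h_X)$, so integration by parts yields
\[
\mathcal E(X)=\frac1L\sum_i\int_0^\Lambda e^{-t}\big[Q(t+e_i)-Q(t)-q(t)e_i\big]dt .
\]
Consider any sequence of feasible $X$ with $\beta\to\infty$ and $\beta^2\mathcal E(X)$ bounded. Since $Q''=\rho$ is bounded below, each $e_i$ tends to $0$ in mean square. It is $L$-Lipschitz, so it tends to $0$ uniformly. With $\omega(t)=(e^{-t}\rho(t))^{1/3}$, Taylor's theorem gives
\[
\mathcal E(X)=\frac{1+o(1)}{2L}\sum_i\int_0^\Lambda\omega^3e_i^2 .
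\]
Uniform convergence also gives $\int_{\{X=i\}}\omega\to\Omega/L$, where $\Omega=\int_0^\Lambda\omega$.

\textit{Step 3: counting crossings.} Suppose that $X$ crosses the gap between sites $i$ and $i+1$ exactly $n_i$ times. Then $\{X>i\}$ consists of at most $(n_i+2)/2$ intervals. On each such interval $B$, the function $e_i$ has slope $-1$. Hence $|B|\le2\|e_i\|_\infty\to0$ and $\int_Be_i^2\ge|B|^3/12$. It follows that $\int_B\omega^3e_i^2\ge(1-o(1))(\int_B\omega)^3/12$, uniformly in $B$. By convexity of the cube,
\[
\int_{\{X>i\}}\omega^3e_i^2\ge(1-o(1))\frac{(1-i/L)^3\Omega^3}{3(n_i+2)^2},
\qquad\text{and likewise}\qquad
\int_{\{X\le i\}}\omega^3e_{i+1}^2\ge(1-o(1))\frac{(i/L)^3\Omega^3}{3(n_i+2)^2}.
\]
The two bounds that involve a given $e_i$ concern disjoint sets, so we may add them all. The budget gives $\sum_i(f_i/S)(n_i+2)\le\beta+2$. By Jensen's inequality,
\[
\mathcal E(X)\ge(1-o(1))\frac{\Omega^3}{6L}\sum_{i<L}\frac{f_i}{(n_i+2)^2}\ge(1-o(1))\frac{S\,\Omega^3}{6L(\beta+2)^2}.
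\]
Since $S/L\to\frac12$ as $L\to\infty$, \eqref{cont} gives $\liminf\beta^2(\phi(\beta)-1)\ge\Omega^3/(12\int\rho H)$.

Finally, choose $\rho(t)=e^{-t/2}(H(t)+\varepsilon)^{-3/2}$. Then $\int\rho H\le\Omega$, and $\Omega\uparrow I(\Lambda)$ as $\varepsilon\downarrow0$. Taking the supremum over $\Lambda$ proves the claim. \hfill$\square$

\subsection{Proof of Proposition~\ref{blind}}

Define $\alpha_0=0$ and
\begin{equation}\label{rec}
(1-r^{j+1})\alpha_j=(1-r^{j-1})\alpha_{j-1}+1-r\quad(j\ge1),\qquad y_j=r^j\alpha_j\quad(j\ge0).
\end{equation}
We have $0\le y_j\le\frac12$ by induction, because
\[
(1-r^{j+1})y_j=(r-r^j)y_{j-1}+r^j(1-r)\le\tfrac12(1-r^{j+1})-\tfrac12(1-r)(1-r^j).
\]
Consequently $(1-r^{j+1})(\alpha_j-\alpha_{j-1})=(1-r)(1-(1+r)y_{j-1})\ge0$.

Let $z'=T-z$. Give $A_j$ the weight $\lambda_j=\alpha_j-\alpha_{j-1}$ for $j<z$, and give $A_j'$ the weight $\lambda_j'=\alpha_j-\alpha_{j-1}$ for $j<z'$. With $y=y_{z-1}$ and $y'=y_{z'-1}$, define the last two weights by
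\begin{equation}\label{sys}
\lambda_z+r^{z'}\lambda'_{z'}=b:=1-y-ry',\qquad \lambda'_{z'}+r^z\lambda_z=b':=1-y'-ry .
\end{equation}
Both $b$ and $b'$ are nonnegative, and
\[
(1-r^T)\lambda_z=b-r^{z'}b'\ge b-rb'=(1-r)(1-(1+r)y)\ge0 .
\]
By symmetry, $\lambda'_{z'}\ge0$.

Let $o_i$ be the weighted sum over all lists of $r^{k-1}$, where $k$ is the place of region $i$ in the list. For $i\le z$,
\[
o_i=y_{i-1}+\sum_{j=i}^z\lambda_jr^{j-i}+r^{T-i}(\alpha_{z'-1}+\lambda'_{z'}).
\]
By \eqref{sys}, $o_z=1$. For $i<z$ we have $o_i-y_{i-1}=\lambda_i+r(o_{i+1}-y_i)$, while \eqref{rec} says that $1-y_{i-1}=\lambda_i+r(1-y_i)$. So $o_i=1$ for all $i\le z$, and by symmetry for all $i$.

Normalize the weights to a distribution. All regions then have the same expected coefficient in $W$. The coefficients sum to $1-r^T$, so $\E W=(1-r^T)\bar q$. Hence $\E F\le2\bar q+F_0\le2F^*$. \hfill$\square$

\subsection{Proof of Proposition~\ref{two}}

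We begin with a relaxation that also serves the next two proofs. Let $h=\ln(1/r)$ and $\Lambda=Th$, and let $H$ be as in \eqref{H}. Sort the regions by increasing score, and identify the $j$th one with the interval $((j-1)h,jh]$. We call $u\in(0,\Lambda]$ the \textit{point of rank} $u$, and we call Lebesgue measure \textit{mass}.

A \textit{fractional list} cuts the regions into finitely many intervals and lays these pieces end to end on $[0,\Lambda]$, in any order and orientation. A point placed at \textit{depth} $t$ has \textit{weight} $e^{-t}$. The value $W$ is the integral of weight times score, and the cost is that of visiting the regions of the pieces in order. For ordinary lists this agrees with \eqref{W}. We order all points along the backbone, by rank within a region. A \textit{sweep} lists a set of points in this order or in its reverse.

\begin{lemma}\label{round}
The region sequence of any fractional list has a subsequence that is an ordinary list with no larger $W$ and no larger cost.
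\end{lemma}

\textit{Proof.} Take two pieces of one region, and vary the mass $x$ of the earlier one while keeping their total fixed. Everything between them shifts by $x$, and everything outside them stays in place. So $W$ is an affine function of $e^{-x}$, and one of the two pieces can be emptied without increasing $W$. Deleting it does not increase the cost. Repeat until every region is in one piece. \hfill$\square$

For a fractional list, let $g(u)$ and $W_u$ be the total weights of the points of rank at most $u$ and above $u$, respectively. Its excess over the sorted list at threshold $u$ is
\[
D(u)=W_u-(e^{-u}-e^{-\Lambda})=1-e^{-u}-g(u).
\]
The score is a nonnegative nondecreasing step function of the rank $u$. Write it as $\sum_j\gamma_j\mathbf 1[u>u_j]$ with $\gamma_j\ge0$ and $0\le u_j<\Lambda$. Then
\begin{equation}\label{layer}
W=\sum_j\gamma_jW_{u_j},\qquad W-W^*=\sum_j\gamma_jD(u_j),\qquad F^*=F_0+\sum_j\gamma_jH(u_j).
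\end{equation}

In an out-and-back list, region $i$ comes directly before or directly after the block formed by regions $i+1,\dots,T$. Both updates in Algorithm~\ref{alg} are increasing in $W$, so the algorithm finds the best such list. By Lemma~\ref{round} and \eqref{layer}, it remains to find a random fractional list, made of two opposite sweeps, with $3\E D\le H$. The next lemma does this and records the slack. For $\Lambda>6$ and $s\ge1$, put
\[
\delta=\frac9{5\Lambda},\qquad \nu=2\ln\frac1\delta<\frac\Lambda2,\qquad \chi(s)=\min(s-1,2)-2+\frac4{s^2}.
\]
We have $\chi(s)=(s-2)^2(s+1)/s^2$ for $s\le3$ and $\chi(s)=4/s^2$ for $s\ge3$. Thus $\chi\ge0$, with equality only at $s=2$.

\begin{lemma}\label{slack}
There is an absolute constant $c_0>0$ such that every instance has a random fractional list, made of two opposite sweeps, with
\[
H(u)-3\E D(u)\ge c_0\,\theta(u)H(u)\qquad(0\le u\le\Lambda).
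\]
Here $\theta(u)=\chi(e^{u/2})+1/\Lambda$ if $\Lambda>6$ and $u\le\nu$, and $\theta(u)=1$ otherwise.
\end{lemma}

\textit{Proof.} For small $u$ we use $H\le2$ and the identity
\begin{equation}\label{small}
H(u)-3\E D(u)=3\E g(u)-2+4e^{-u}-u/\Lambda-e^{-\Lambda}.
\end{equation}
For large $u$, suppose that $e^{-u}\le1/\Lambda$ and that every point of rank above $u$ has expected weight at most $\eta$. Since $e^{-\Lambda}(\Lambda-u)\le e^{-u}-e^{-\Lambda}\le e^{-u}(\Lambda-u)$, we then have
\begin{equation}\label{large}
H(u)\le2(1-u/\Lambda),\qquad H(u)-3\E D(u)\ge(1-u/\Lambda)\,\Gamma,\qquad \Gamma:=1+4\Lambda e^{-\Lambda}-3\Lambda\eta .
\end{equation}
In that situation it suffices to bound $\Gamma$ below by a positive constant.

\textit{Case 1: $\Lambda\le6$.} Let $k=\max(0,\ln(3\Lambda/2))<\Lambda$. Sweep the points of rank at most $k$ in a uniformly random direction, and sweep the others on the way back.

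A point of rank above $k$ has two equally likely depths in $[k,\Lambda]$, with sum $k+\Lambda$. So for $u\ge k$, \eqref{large} applies with $\eta=(e^{-k}+e^{-\Lambda})/2$. This gives $\Gamma=\max(0,1-\frac32\Lambda)+\frac52\Lambda e^{-\Lambda}$, which is continuous and positive on $[0,6]$.

Now let $u<k$, so that $\Lambda>\frac23$. The two depths of a point of rank at most $k$ sum to $k$. Hence $\E g(u)\ge ue^{-k/2}$, and \eqref{small} is at least
\[
au+4e^{-u}-2-e^{-\Lambda},\qquad a=\sqrt{6/\Lambda}-1/\Lambda .
\]
The coefficient $a$ is concave in $\Lambda^{-1/2}$. Checking endpoints gives $a\ge1$ for $\frac23\le\Lambda\le3$ and $a\ge\frac56$ for $3\le\Lambda\le6$. In the first range, the expression is at least $u+3e^{-u}-2\ge\ln3-1>0.09$. In the second, it is at least $\frac56(1+\ln4.8)-2-e^{-3}>0.09$.

\textit{Case 2: $\Lambda>6$.} Let $N$ be the set of points of rank at most $\nu$. Choose a \textit{pivot} in the backbone order that splits $N$ into parts $N_1,N_2$ of mass $\nu/2$ each. Call the two sides of the pivot $1$ and $2$, and let $\mu_i(u)$ be the mass of the points of rank at most $u$ on side $i$. As $u$ goes from $0$ to $\nu$, the sum $e^{\mu_1(u)}+e^{\mu_2(u)}$ grows continuously from $2$ to $2/\delta>6$. Choose $k<\nu$ such that $k_i=\mu_i(k)$ satisfy
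\[
e^{k_1}+e^{k_2}=6 .
\]
With probability $e^{k_i}/6$, start at the end of the backbone on side $i$. The outward sweep lists the points of rank at most $k$ on side $i$, followed by all of $N_{3-i}$. The return sweep lists the rest.

Let $u\le\nu$ and $s=e^{u/2}$. A set of mass $x$ placed at depths at most $t$ has total weight at least $e^{-t}(e^x-1)$. The two blocks of the outward sweep end at depths $k_i$ and $k_i+\nu/2$. Therefore
\[
\E g(u)\ge\frac16\sum_{i=1}^2\big(e^{\mu_i(\min(u,k))}-1\big)+\frac\delta6\sum_{i=1}^2\big(e^{\mu_i(u)}-1\big).
\]
The second sum is at least $2(s-1)$ by convexity. The first sum equals the second if $u\le k$, and equals $4$ if $u\ge k$. So $3\E g(u)\ge\min(s-1,2)+\delta(s-1)$. As $\Lambda e^{-\Lambda}<0.02$, \eqref{small} is at least
\[
\chi(s)+\frac1\Lambda\big[1.8(s-1)-2\ln s-0.02\big].
\]
For $s\ge\frac32$, the bracket is increasing and exceeds $0.06$. For $1\le s\le\frac32$, it is at least $-0.12$, while $\chi(s)\ge\frac5{18}$. In both ranges the expression is at least $\chi(s)/2+0.06/\Lambda$, as required.

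Let $u>\nu$. Then $e^{-u}\le\delta^2\le1/\Lambda$. Take a point outside $N$, and let $a_1,a_2$ be the masses of the points outside $N$ between it and the two ends of the backbone. Thus $a_1+a_2=\Lambda-\nu$. When we start on side $i$, the depth of this point is at least $k_i+\nu/2+a_{3-i}$. Its expected weight is therefore at most
\[
\frac\delta6(e^{-a_1}+e^{-a_2})\le\frac\delta6(1+e^{\nu-\Lambda})=\frac16\Big(\delta+\frac{e^{-\Lambda}}\delta\Big)=:\eta .
\]
This gives $\Gamma=0.1+(4-\frac5{18}\Lambda)\Lambda e^{-\Lambda}$. The last term is nonnegative for $\Lambda\le14$, and $\Lambda^2e^{-\Lambda}<10^{-3}$ for $\Lambda\ge14$. Hence $\Gamma\ge0.09$. This proves the lemma and Proposition~\ref{two}. \hfill$\square$

\subsection{Proof of Proposition~\ref{drop}}

Suppose that $\phi(\frac73)=\frac43$, and take a sequence of instances whose minimum in \eqref{phi} tends to $\frac43$. Use a shortest backbone and scale it to length $1$. Scale the losses so that $\sum_j\gamma_jH(u_j)=1$. Both scalings are possible, since otherwise the ratio would be $1$. By Lemma~\ref{round} and \eqref{layer}, every fractional list of cost at most $\frac73$ has
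\begin{equation}\label{contra}
W-W^*\ge\tfrac13-o(1).
\end{equation}

\textit{Step 1: the scores have essentially two jumps.} Applying \eqref{contra} to the list of Lemma~\ref{slack} gives $\sum_j\gamma_jH(u_j)\theta(u_j)\to0$. Since $\theta\ge\min(1,1/\Lambda)$, we have $\Lambda\to\infty$, and so $\nu\to\infty$ and $\nu/\Lambda\to0$. Recall that $\chi(e^{u/2})$ is continuous and vanishes only at $u=\ln4$. We can therefore let $\varepsilon\to0$ so slowly that $1/\varepsilon\le\nu$ and the thresholds $u_j$ outside the two groups
\[
[\ln4-\varepsilon,\ln4+\varepsilon]\qquad\text{and}\qquad[1/\varepsilon,\nu]
\]
contribute $o(1)$ to $\sum_j\gamma_jH(u_j)$. Let $a$ and $b$ be the sums of $\gamma_j$ over the first and the second group. On these groups $H$ tends uniformly to $\frac54$ and to $1$, respectively. Hence
\[
\tfrac54a+b\to1,\qquad W^*\ge\tfrac14a-o(1).
\]

\textit{Step 2: two better lists.} Let $Z\subset Y\subset N$ be the sets of points of rank at most $\ln4-\varepsilon$, $1/\varepsilon$ and $\nu$. Let $p\in[0,1]$ be the position of the pivot from Lemma~\ref{slack}. After reflecting the backbone if necessary, at least half of $Y$ lies to the right of the pivot. Let $x$ be the mass of $Z$ at positions above $\frac23$.

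The first list moves from $\frac23$ to $1$ and takes that part of $Z$. It then moves from $1$ to $0$, taking the rest of $Y$ to the right of the pivot and the rest of $N$ to its left. It takes everything else while returning to $1$. Its cost is at most $\frac73$.

The second list moves from $0$ to $\frac23$ and takes the other part of $Z$, of mass $\ln4-\varepsilon-x$. It then goes to the pivot and on to the nearer end, taking the rest of the half of $N$ on that side. It takes everything else while crossing to the other end. Its cost is at most $\frac23+|\frac23-p|+\min(p,1-p)+1\le\frac73$.

Both lists take a whole half of $N$ before any point outside $N$. So $W_u\le\delta(\Lambda-u)\le2H(u)$ for $u\ge\nu$, and $W_u\le1\le2H(u)$ for $u\le\nu$. The thresholds outside the two groups thus contribute $o(1)$ to $W$.

The first list opens with mass $x$ from $Z$, and its initial mass $1/(2\varepsilon)$ lies in $Y$. Hence it has $W\le ae^{-x}+o(1)$. The second list opens with mass $\ln4-\varepsilon-x$ from $Z$, so it has $W\le\frac14(a+b)e^x+o(1)$. The smaller of the two values is at most
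\[
\tfrac12\sqrt{a(a+b)}+o(1)\le\tfrac14(2a+b)+o(1).
\]
For that list, $W-W^*\le\frac14(a+b)+o(1)\le\frac14+o(1)$, which contradicts \eqref{contra}. \hfill$\square$

\subsection{Proof of Proposition~\ref{upbig}}

We again use fractional lists. All $O(\cdot)$ and $o(\cdot)$ terms below are uniform in the instance and in $u$.

\textit{Step 1: the excess within one class.} Partition the ranks into consecutive intervals, called classes. List the classes in increasing order by alternating sweeps, with a uniformly random first direction. A class $[a,b]$ then occupies the depths $[a,b]$, and each of its points has two equally likely depths $\frac{a+b}2\pm t$. Its expected weight is $e^{-(a+b)/2}\cosh t$, which is smallest in the middle. So for $u\in[a,b]$, the ranks in $[a,u]$ have expected total weight at least $2e^{-(a+b)/2}\sinh\frac{u-a}2$. Averaging over the direction, we obtain
\begin{equation}\label{class}
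\E D(u)\le(e^{-a}-e^{-u})\big(1-e^{-(b-u)/2}\big).
\end{equation}

\textit{Step 2: a change of variable.} Put $\psi(t)=\sqrt{e^{-t}/H(t)}$, $\Psi(t)=\int_0^t\psi$, $I=\Psi(\Lambda)$ and $\zeta(t)=\sqrt{e^{-t}H(t)}$. The function $\zeta$ decreases from a value in $[1,\sqrt2]$ to $0$. Direct computation gives
\[
-\zeta'=\tfrac12(H-H')\psi,\qquad
\frac1{1+t}\le\frac{1+\Lambda-t}\Lambda\le H-H'\le3+\frac1\Lambda,\qquad t\le\ln\frac2{\zeta^2}.
\]
Thus on any interval where $\zeta$ drops by at most $\eta\le\sqrt2$, the function $\Psi$ grows by at most
\begin{equation}\label{grow}
\int_0^\eta2\big(1+\ln(2/x^2)\big)dx .
\end{equation}
In particular $I=O(1)$, so $\kappa<\infty$. Also $I\le\int_0^\Lambda(1-t/\Lambda)^{-1/2}dt=2\Lambda$, and so $(3+1/\Lambda)I=O(1)$.

\textit{Step 3: the partition.} Let $K$ be a large integer and let $\xi$ be uniform in $[0,1]$, independent of the direction. Cut the ranks at the following places:
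\begin{itemize}
\item wherever $\Psi\in(\xi+\mathbb Z)I/K$;
\item wherever $\zeta=jK^{-5/4}$, for $1\le j\le\lceil K^{3/4}\rceil$;
\item at $\Lambda/2$.
\end{itemize}
There are at most $K+K^{3/4}+3$ classes, so the cost is at most $(K+K^{3/4}+3)\ell$.

Fix $u<\Lambda$, let $[a,b]$ be its class, and put $U=\Psi(u)-\Psi(a)$ and $V=\Psi(b)-\Psi(u)$. With only the cuts of the first kind, extended over the whole real line, $U$ would be uniform in $[0,I/K]$ and $V$ would be $I/K-U$. The endpoints and the other cuts only decrease $U$ and $V$. Hence $U+V\le I/K$ and $\E[UV]\le I^2/(6K^2)$.

Since $\psi\zeta=e^{-t}$, we have $e^{-a}-e^{-u}\le U\zeta(a)$. Since $H$ is decreasing, we have $V\ge2\psi(u)(1-e^{-(b-u)/2})$. As $\zeta/\psi=H$, the right side of \eqref{class} is at most
\begin{equation}\label{rem}
\tfrac12UVH(u)+R,\qquad R=U\big(\zeta(a)-\zeta(u)\big)\big(1-e^{-(b-u)/2}\big).
\end{equation}

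\textit{Step 4: the remainder.} If $\Lambda>K^{1/4}$ and $u>\Lambda/2$, then $a\ge\Lambda/2$. The whole right side of \eqref{class} is then at most $e^{-\Lambda/2}(\Lambda-u)\le\Lambda e^{-\Lambda/2}H(u)=o(K^{-2})H(u)$.

Otherwise we have $\min(1,\Lambda-u)\le\max(2,K^{1/4})H(u)$, and we bound $R$ in two cases. If $\zeta(u)\ge K^{-1/2}$, we use $\zeta(a)-\zeta(u)\le\frac12(3+1/\Lambda)U=O(1/K)$ to get
\[
R\le\tfrac12UVH(u)\frac{\zeta(a)-\zeta(u)}{\zeta(u)}=O(K^{-5/2})H(u).
\]
If $\zeta(u)<K^{-1/2}$, then $\zeta$ drops by at most $K^{-5/4}$ on the class. By \eqref{grow}, $U=O(K^{-5/4}\ln K)$, and so
\[
R\le O(K^{-5/2}\ln K)\min(1,\Lambda-u)=O(K^{-9/4}\ln K)H(u).
\]
Averaging over $\xi$, we find in every case that
\[
\E D(u)\le\frac{I^2/12+o(1)}{K^2}H(u)\le\frac{\kappa+o(1)}{K^2}H(u).
\]
By \eqref{layer} and Lemma~\ref{round}, some route of cost at most $(K+K^{3/4}+3)\ell$ has $F\le(1+(\kappa+o(1))/K^2)F^*$. The largest $K$ allowed by budget $\beta$ satisfies $K/\beta\to1$, which proves the claim. \hfill$\square$

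\subsection{Proof of Corollary~\ref{cor}}

We use the matching construction of \cite{hoogeveen}. A minimum spanning tree costs at most $C^*$. Let $O$ be its set of odd-degree vertices. Compute a cheapest perfect matching of $O$, and a cheapest matching of $O$ that leaves exactly two vertices unmatched. This takes $O(T^3)$ operations. Shortcutting a shortest route to $O$ gives a path whose alternate edges form one matching of each kind. So our two matchings together cost at most $C^*$.

Add the first matching to the tree and shortcut an Euler circuit. This gives a Hamiltonian cycle, of cost $\ell_1$ say. The second matching gives in the same way a Hamiltonian path, of cost $\ell_2$. We have
\[
\ell_1+\ell_2\le3C^* .
\]
Consider the following three routes.
\begin{itemize}
\item Follow the cycle from a uniformly random start. Each place in the list holds a uniformly random region, so $\E W\le\bar q$. Thus $C\le\ell_1$ and $\E F\le2F^*$.
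\item Apply Proposition~\ref{blind} to the path. Then $C\le\frac32\ell_2$ and $\E F\le2F^*$.
\item Apply Algorithm~\ref{alg} to the path. Then $C\le2\ell_2$ and $F\le\frac43F^*$.
\end{itemize}
The first two routes do not depend on the tasks, and $\min(\ell_1,\frac32\ell_2)\le\frac35(\ell_1+\ell_2)\le\frac95C^*$. This proves part 1.

For part 2, choose among the three routes with probabilities $\frac{12}{19}$, $\frac4{19}$ and $\frac3{19}$. Then
\[
\E C\le\frac{12}{19}(\ell_1+\ell_2)\le\frac{36}{19}C^*,\qquad
\E F\le\Big(\frac{16}{19}\cdot2+\frac3{19}\cdot\frac43\Big)F^*=\frac{36}{19}F^* .
\]
Since $\min\pi\ge F^*+C^*/T$, one of the at most $2T+1$ routes in the support has $\pi\le\frac{36}{19}\min\pi$. The dissimilarities determine the scores, because $\frac1T\sum_j\|\bw_i^*-\bw_j^*\|^2=q_i+\bar q$ and the mean of these quantities is $2\bar q$. We can therefore evaluate $W+C/T$ for all these routes in $O(T^2)$ operations and return the best. \hfill$\square$

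\end{document}
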